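# A CHAINING CAPACITY FOR THE TAIL OF THE MAXIMUM OF A RANDOM FIELD: AN UPPER BOUND, AND ITS CONVERSE FOR PAIRWISE NORMAL FIELDS

Claude

*Autonomous unpublished manuscript*

Under a condition on its two-dimensional distributions, we bound the tail of the maximum of a separable random field by a capacity of majorizing measure type. The chaining form of this bound sharpens the estimate of Ostrovsky and Rogover for $B(\phi)$ fields. If the marginals are continuous and every pair of values has a Gaussian copula, we obtain a two-sided estimate at each level where the marginal tails are positive and at most the standard normal tail at 1. Its two sides differ by an absolute factor, an absolute dilation of the distance, and truncation at 1. Joint normality is not assumed.

*Key words:* random fields, tail of the maximum, majorizing measures, generic chaining, capacity, second moment method, Hermite expansions.

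*Mathematics Subject Classification:* primary 60G17; secondary 60E15, 60G70.

## 1. Introduction. Notation. Statement of the problem.

Throughout, $\xi(t)$, $t\in T$, is a separable real random field, and
$$Q(S,u)={\bf P}\big(\sup_{t\in S}\xi(t)>u\big),\qquad Q(u)=Q(T,u).$$
By separability, $Q(u)$ is the supremum of $Q(S,u)$ over finite sets $S$. We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $N(T,d,\delta)$ for covering numbers. Unless otherwise specified, $c,C$ are positive absolute constants.

**The problem is to find, from the two-dimensional distributions alone, the factor by which $Q(u)$ exceeds the tail of a single value.**

For a field in the unit ball of the space $B(\phi)$, the main theorem of Ostrovsky and Rogover [10], with its free constant set to 1, reads
$$Q(u)\le(e+1)\,N(T,d_\phi,\delta)\,e^{-\phi^*(u)}\qquad\text{if }\ K(\delta)\le\frac1{2u\,(\phi^*)'(u)}.\tag{1}$$
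Here $K$ is a local chaining functional; the definitions are recalled below. The covering number in (1) can be much larger than the true prefactor.

Theorem 1 replaces it by a chaining sum or by a capacity, and Corollary 1 sharpens (1) for every $\phi$. Our principal result is Theorem 2. For fields with continuous marginals and Gaussian pair copulas, and for certain mixtures of these, it estimates $Q(u)$ from both sides by one capacity. The index set is arbitrary, and the marginal tails may vary freely in $(0,\bar\Phi(1)]$.

Generic chaining gives tail bounds with a constant factor lost in the exponent; see Dirksen [3] and, for the two-sided Gaussian statement, [9, Section 1.1]. Gaussian prefactors were studied under entropy conditions by Samorodnitsky [12] and Talagrand [14]. The closest general result is due to Mourtada [8]. For a centered Gaussian field he finds $\log{\bf E}\sup_t\exp(\xi(t)-\frac12{\bf Var}\,\xi(t))$ up to a constant factor. In Theorem 2 the probability itself is estimated, and the marginal tails enter without loss in the exponent.

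The majorizing measure lower bounds in [13], [8], [6], [15], [11] use the joint law of the field. Slepian's inequality and Gaussian concentration are not available under our hypotheses. We use instead the second moment method with oscillating test functions.

We prove no converse for arbitrary $B(\phi)$ fields, and the constants are not optimized.

## 2. Auxiliary facts.

Let $\psi:[0,\infty)\to[0,\infty]$ be convex and nondecreasing, with $\psi(0)=\psi(0+)=0$ and $\psi\not\equiv0$. A *measure* on $T$ will mean a finite measure with at most countable support.

**Capacity.** Given $\rho:T\times T\to[0,\infty)$ and $q:T\to(0,\infty)$, put
$$V_\rho\mu(t)=\exp\int_0^1\log\Big(\int_Te^{-\psi(\rho(t,s)/\epsilon)}\mu(ds)\Big)d\epsilon,$$
$${\rm Cap}(q,\psi,\rho)=\sup_{S\subset T\text{ finite}}\ \inf\{\mu(T):\ V_\rho\mu\ge q\text{ on }S\}.\tag{2}$$
The potential is monotone and homogeneous of degree one in $\mu$, and the capacity has the same properties in $q$. For $\psi(z)=z^2$ and a probability measure $\mu$, the quantity $-\log V_\rho\mu$ is the part $\epsilon<1$ of the smoothed majorizing measure integral used by Liu [6]; see also [15, Appendix B].

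**Regular fields.** Let $\rho$ be a semi-distance. A real field $Y$ is called *$(\psi,\rho,A)$-regular* if, for all $s,t\in T$, $x\in\mathbb R$, $y>0$ and $a>1$,
$${\bf P}(Y_t>x)\le Ae^{-x},\qquad {\bf P}(Y_t>x,\ Y_s\le x-y)\le Ae^{-x-(a-1)y+\psi(a\rho(s,t))}.\tag{3}$$
For $y\le0$ the second inequality follows from the first. By Markov's inequality, (3) holds with $A=1$ when
$${\bf E}e^{Y_t}\le1,\qquad{\bf E}e^{aY_t-(a-1)Y_s}\le e^{\psi(a\rho(s,t))}\quad(a>1).\tag{4}$$

**The spaces $B(\phi)$.** Let $\phi$ be even, strictly convex and $C^2$ on $(-\lambda_0,\lambda_0)$, and infinite elsewhere. Assume that $\phi(0)=0$ and that $\phi(\lambda)/\lambda\to\infty$ as $\lambda\uparrow\lambda_0$. The norm $\|\eta\|_\phi$ is the least $\tau\ge0$ such that ${\bf E}e^{\lambda\eta}\le e^{\phi(\lambda\tau)}$ for all real $\lambda$. Put $d_\phi(s,t)=\|\xi(s)-\xi(t)\|_\phi$.

For $u>0$ let $\lambda=\lambda(u)$ solve $\phi'(\lambda)=u$. The Young–Fenchel transform then satisfies $\phi^*(u)=\lambda u-\phi(\lambda)$ and $(\phi^*)'(u)=\lambda$. Define the convex function
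$$\psi_u(z)=\lambda uz\quad(z\le1),\qquad\psi_u(z)=\phi(\lambda z)+\phi^*(u)\quad(z\ge1).$$

A bivariate normal law is called *standard* if both its marginals are $N(0,1)$.

**Lemma 1.**

**A.** *If $\sup_t\|\xi(t)\|_\phi\le1$, then $Y_t=\lambda\min(\xi(t),u)-\phi(\lambda)$ is $(\psi_u,d_\phi,1)$-regular.*

**B.** *Let $d$ be a semi-distance. Suppose that the law of each pair $(Z_s,Z_t)$ is a mixture of standard bivariate normal laws whose correlations satisfy $1-|r|\le d^2(s,t)$. Then for every $j>0$ the field $Y_t=j|Z_t|-j^2/2+\log j$ is $(z^2,jd,1)$-regular.*

**Proof. A.** The first part of (3) is Markov's inequality. Let $P$ be the probability in the second part, and let $r=d_\phi(s,t)$. Then $P=0$ unless $x<\phi^*(u)$ and $r>0$. The event implies $\lambda(\xi(t)-\xi(s))>y$, so
$$P\le\exp(-\beta y+\phi(\beta\lambda r))\qquad(\beta>0).$$
If $ar\ge1$, take $\beta=a$ and use $x<\phi^*(u)$. If $z=ar<1$, take $\beta=1/r$ and use also $P\le e^{-x}$:
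$$P=P^{1-z}P^z\le e^{-(1-z)x-ay+z\phi(\lambda)}\le e^{-x-ay+z\lambda u}.$$

**B.** It suffices to treat a single normal law. Changing the sign of $Z_s$ if necessary, assume $r\ge0$. Define $Y'$ as $Y$, but without the absolute value. By symmetry, each probability in (3) is at most twice the corresponding one for $Y'$.

For $a\ge1$ put $W=aY'_t-(a-1)Y'_s$. Then ${\bf E}e^W=j\exp(a(a-1)j^2(1-r))$. Under the probability proportional to $e^W{\bf P}$, the variable $Y'_t$ is normal with variance $j^2$, so its density is at most $1/(j\sqrt{2\pi})$. Therefore
$${\bf E}\big[e^{(a-1)(Y'_t-Y'_s)};\,Y'_t>x\big]={\bf E}\big[e^We^{-Y'_t};\,Y'_t>x\big]\le\frac{e^{-x+a(a-1)j^2d^2(s,t)}}{\sqrt{2\pi}}.$$
The case $a=1$ gives the first part of (3), and Markov's inequality gives the second. ∎

The next lemma is a union bound over the edges of a forest, as in Hunter [4], with a threshold that moves along each chain. Raising the threshold along a chain is a classical device for Gaussian tails; compare [12].

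**Lemma 2.** *Let $Y$ be $(\psi,\rho,A)$-regular. Let $m_0,m_1,\dots$ be measures with finite nonempty supports $T_0,T_1,\dots$. Put $x_0(v)=\log(1/m_0(v))$ on $T_0$, and for $v\in T_k$ put*
$$x_k(v)=\min_{s\in T_{k-1}}\inf_{a>1}\Big\{\Big(1-\frac1a\Big)x_{k-1}(s)+\frac1a\Big[\log\frac1{m_k(v)}+\psi(a\rho(s,v))\Big]\Big\}.\tag{5}$$
*Let $S$ be finite and $x:S\to\mathbb R$. Suppose that each $t\in S$ has a sequence $v_k\in T_k$ with $\rho(v_k,t)\to0$ and $\limsup_kx_k(v_k)\le x(t)$. Then*
$${\bf P}(\exists t\in S:\ Y_t\ge x(t))\le A\sum_km_k(T).$$

**Proof.** Fix $\eta>0$. For $v\in T_0$, the event $\{Y_v>x_0(v)-\eta\}$ has probability at most $Ae^\eta m_0(v)$.

Let $k\ge1$ and $x_k(v)<\infty$, and let $s$ attain the minimum in (5). If $X$ is a finite value of the braces for this $s$, then (3) gives
$${\bf P}(Y_v>X-\eta,\ Y_s\le x_{k-1}(s)-\eta)\le Ae^\eta m_k(v).$$
By monotone convergence the same holds for $X=x_k(v)$. Let $D$ be the union of the resulting events over all $k\ge0$ and $v\in T_k$. Then ${\bf P}(D)\le Ae^\eta\sum_km_k(T)$. Outside $D$, induction gives $Y_v\le x_k(v)-\eta$ for all $k$ and $v\in T_k$.

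Hence, for $t\in S$ and large $k$, we have $Y_{v_k}\le x(t)-2\eta/3$ outside $D$. By (3),
$${\bf P}(\{Y_t\ge x(t)\}\setminus D)\le A\exp\big(-x(t)+\eta/3-(a-1)\eta/3+\psi(a\rho(v_k,t))\big).$$
Letting $k\to\infty$ and then $a\to\infty$ shows that this probability is zero. Finally let $\eta\to0$. ∎

We pass from measures to chains by Vitali's covering argument.

**Lemma 3.** *Let $\rho$ be a semi-distance, $S$ a finite set and $\beta>0$. Suppose that $I(t)=\int e^{-\psi(4\beta\rho(t,s))}\mu(ds)$ is positive on $S$. Then there are a measure $n$ on $S$ and a map $\pi:S\to S$ such that*
$$n(S)\le\mu(T),\qquad n(\pi t)\,e^{-\psi(\beta\rho(t,\pi t))}\ge I(t)/2\quad(t\in S).$$

**Proof.** Put $B(t,z)=\{s:\psi(4\beta\rho(t,s))\le z\}$. Since $I(t)=\int_0^\infty\mu(B(t,z))e^{-z}dz$, some set $B_t=B(t,z_t)$ satisfies $\mu(B_t)e^{-z_t/2}\ge I(t)/2$.

Run through $S$ in decreasing order of $\mu(B_t)e^{-z_t/4}$, and keep $t$ if $B_t$ misses all the sets kept earlier. Put $n(v)=\mu(B_v)$ at the kept points and $n=0$ elsewhere. Each $B_t$ meets a set $B_v$ kept no later than the turn of $t$; put $\pi t=v$. Convexity gives $\psi(\beta\rho(t,v))\le(z_t+z_v)/4$. Thus
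$$n(v)e^{-\psi(\beta\rho(t,v))}\ge\mu(B_v)e^{-z_v/4}e^{-z_t/4}\ge\mu(B_t)e^{-z_t/2}.\qquad∎$$

**Hermite multipliers.** Let $\gamma$ be the standard normal law, $H_k$ the orthonormal Hermite polynomials, and $\hat f_k=\int fH_k\,d\gamma$. For a standard normal pair with correlation $r$, Mehler's formula states that
$${\bf E}f(Z)g(Z')=\sum_{k\ge0}r^k\hat f_k\hat g_k,\qquad f,g\in L^2(\gamma).\tag{6}$$
The operator $\mathcal Lf=-f''+xf'$ satisfies $\mathcal LH_k=kH_k$. Write ${\rm sinc}\,p=(\sin p)/p$. A *multiplier of width $\ell$* is a bounded function on $\mathbb R$ of the form
$$\chi(p)=P(p^2)\prod_{i=1}^n{\rm sinc}(\ell_ip),\qquad P(0)=1,\quad\ell_i>0,\quad\sum_i\ell_i\le\ell,$$
where $P$ is a real polynomial. Widths add under multiplication. The operator $\chi(\sqrt{\mathcal L})f=\sum_k\chi(\sqrt k)\hat f_kH_k$ preserves the mean of $f$, and
$$f=0\text{ on }(-\infty,B]\quad\Longrightarrow\quad\chi(\sqrt{\mathcal L})f=0\text{ a.e. on }(-\infty,B-\ell].\tag{7}$$

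This is the finite propagation principle of [2]; here is the argument. For $f\in C_c^\infty(B,\infty)$, the function $w(v,\cdot)=\cos(v\sqrt{\mathcal L})f$ is a smooth solution of $w_{vv}=w_{xx}-xw_x$. For any $B'<B$, integration by parts shows that the energy $\int_{B'+v}^{B-v}(w_v^2+w_x^2)\,d\gamma$ is nonincreasing in $v\ge0$. It is zero at $v=0$, so $w(v,x)=0$ for $x<B-v$. By density, this extends to all $f\in L^2(\gamma)$ that vanish on $(-\infty,B]$.

Now ${\rm sinc}(\ell_i\sqrt{\mathcal L})$ is the average of $\cos(v\sqrt{\mathcal L})$ over $0\le v\le\ell_i$, and $P(\mathcal L)$ preserves $C_c^\infty(B,\infty)$. This proves (7) on that space. The general case follows by density, because $\chi$ is bounded.

Products of sinc factors go back to Ingham [5]. A related use of the wave equation occurs in the control of the heat equation [7].

**Lemma 4.** *Let $p_1>0$, and let $\omega\ge0$ be continuous and nondecreasing on $[p_1,\infty)$. Let $J\ge0$ be an integer with*
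$$144J\le p_1\int_{p_1}^\infty\omega(p)\,p^{-2}dp.$$
*Then there is a multiplier $\chi$ of width $J/(40p_1)$ such that $|\chi|\le1$ on $[0,p_1]$ and $\chi^2\le4^{-J}e^\omega$ on $[p_1,\infty)$.*

**Proof.** For $J=0$ take $\chi=1$. Let $J\ge1$. Put $a_j=\min\{p\ge p_1:\omega(p)\ge36j\}$ for those $j\ge1$ for which this set is nonempty. Then
$$\sum_j\frac1{a_j}=\int_{p_1}^\infty\Big\lfloor\frac{\omega(p)}{36}\Big\rfloor\frac{dp}{p^2}\ge\frac{4J-1}{p_1}\ge\frac{3J}{p_1}.$$
Each term is at most $1/p_1$. So we can form $J$ disjoint finite groups $G$ of indices whose sums $\sigma_G=\sum_{j\in G}1/a_j$ lie in $[2/p_1,3/p_1]$. For each group define
$$\chi_G(p)=\frac{{\rm Im}\prod_{j\in G}(1+ip/a_j)}{\sigma_G\,p}\ \prod_{j\in G}\Big(1-\frac{p^2}{a_j^2}\Big){\rm sinc}^3\Big(\frac p{360a_j}\Big).$$
The fraction is an even real polynomial equal to 1 at zero. The sinc factors have total width $\sigma_G/120\le1/(40p_1)$.

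For $p>0$, the complex product has argument $\sum_{j\in G}\arctan(p/a_j)\in[0,\sigma_Gp]$. Hence
$$\chi_G(p)^2\le\min\big(1,(\sigma_Gp)^{-2}\big)\prod_{j\in G}R(p/a_j),\qquad R(y)=(1+y^2)(1-y^2)^2\,{\rm sinc}^6(y/360).$$
For $|y|\le1$ we have $R(y)\le(1-y^4)(1-y^2)\le1$. For all $y$ we have $R(y)\le(1+360^2)^3<e^{36}$.

Thus $\chi_G$ is bounded, and $|\chi_G|\le1$ on $[0,p_1]$. For $p\ge p_1$,
$$\chi_G(p)^2\le\tfrac14\exp\big(36\,\#\{j\in G:a_j<p\}\big).$$
Since $36\,\#\{j:a_j<p\}\le\omega(p)$, the product $\chi=\prod_G\chi_G$ has the required properties. ∎

The following lemma supplies the test functions for the lower bound.

**Lemma 5.** *Let $b\ge1$ and $\kappa=10^{-5}$. Let $U:[0,\infty)\to(0,1]$ be continuous and nonincreasing, and suppose that*
$$U(p)\ge e^{-p^2}U(0),\qquad\exp\int_0^1\log U(\kappa b/\epsilon)\,d\epsilon\le\bar\Phi(b).$$
*Then there is a function $g\in L^2(\gamma)$, vanishing on $(-\infty,b]$, with*
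$$\hat g_0=1,\qquad\sum_{k\ge1}\hat g_k^2\,U(\sqrt k)\le4.$$

**Proof.** Put
$$q=\bar\Phi(b),\qquad p_1=\frac b4,\qquad\omega(p)=\log\frac{U(p_1)}{U(p)},\qquad h=\kappa b\int_{p_1}^\infty\omega(p)\frac{dp}{p^2}\in[0,\infty].$$
Lemma 4 applies to every integer $0\le J\le100h$ and gives a multiplier $\chi$ of width $J/(10b)$. For a level $B$ chosen below, let $f=1_{(B,\infty)}/\bar\Phi(B)$. Then $\hat f_0=1$ and $\sum_k\hat f_k^2=1/\bar\Phi(B)$.

We use two standard facts: $\bar\Phi(x)e^{x^2/2}$ is decreasing, and $-(\log\bar\Phi)'(x)\le x+1/x$ for $x>0$.

*Case 1: $h\le b^2/20$.* The substitution $p=\kappa b/\epsilon$ turns the last hypothesis into
$$\kappa b\int_{\kappa b}^\infty\log U(\min(p,p_1))\frac{dp}{p^2}\le\log q+h.$$
The left side is at least $\log U(p_1)$. It is also at least $\log U(0)-2\kappa bp_1$. Hence
$$U(p_1)\le qe^h,\qquad U(0)\le qe^{h+\kappa b^2/2}.\tag{8}$$
Take $J=\lfloor h\rfloor$, $B=b+J/(10b)$ and $g=\chi(\sqrt{\mathcal L})f$. By (7), $g$ vanishes on $(-\infty,b]$. On $[b,B]$ we have $x+1/x\le3b$, so $\bar\Phi(B)\ge qe^{-0.3J}$. Therefore
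$$\sum_{k>p_1^2}\hat g_k^2U(\sqrt k)\le\frac{4^{-J}U(p_1)}{\bar\Phi(B)}\le4^{-J}e^{h+0.3J}\le e^{h-J}\le e.$$

For the remaining terms, let $(Z,Z')$ be a standard normal pair with correlation $1/3$. Then
$${\bf P}(Z>B,\ Z'>B)\le{\bf P}(Z+Z'>2B)=\bar\Phi(B\sqrt{3/2})\le\bar\Phi(B)e^{-b^2/4}.$$
By (6),
$$\sum_{k\le p_1^2}\hat f_k^2\le3^{b^2/16}\,{\bf E}f(Z)f(Z')\le e^{-b^2/6}/\bar\Phi(B).$$
Together with (8) and the bound $|\chi|\le1$ on $[0,p_1]$, this gives
$$\sum_{1\le k\le p_1^2}\hat g_k^2U(\sqrt k)\le\exp(1.3h+\kappa b^2/2-b^2/6)\le1.$$
The whole sum is at most $e+1<4$.

*Case 2: $h>b^2/20$.* Take $J=\lceil3b^2\rceil$. Then $J\le4b^2\le80h$, and $\chi$ has width at most $0.4b$. With $n=\lfloor p_1^2\rfloor$ put
$$\chi_0(p)={\rm sinc}^{2n}(p/p_1)\prod_{k=1}^n(1-p^2/k).$$
This function vanishes at $\sqrt1,\dots,\sqrt n$. For $p\ge p_1$ it satisfies $|\chi_0(p)|\le p_1^{2n}/n!\le e^{b^2/16}$. So it is a multiplier, of width $2n/p_1\le b/2$.

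Take $B=2b$ and $g=(\chi_0\chi)(\sqrt{\mathcal L})f$. Again $g$ vanishes on $(-\infty,b]$. Since $U\le1$ and $\bar\Phi(x)\ge e^{-x^2}$ for $x\ge2$,
$$\sum_{k\ge1}\hat g_k^2U(\sqrt k)\le e^{b^2/8}\,4^{-3b^2}e^{4b^2}\le1.\qquad∎$$

## 3. Main results.

For $r,h\ge0$ put $\theta(r,h)=\inf_{a>1}(h+\psi(ar))/a$.

**Theorem 1.** *Let $Y$ be $(\psi,\rho,A)$-regular. Let $q:T\to(0,\infty)$ be such that, for each $t$, the inequality $\xi(t)>u$ implies $Y_t\ge\log(1/q(t))$ almost surely.*

**A.** *Let $m_0,m_1,\dots$ be measures with finite supports $T_k$. Suppose that each $t\in T$ has a sequence $v_k\in T_k$ with $\rho(v_k,t)\to0$ and*
$$\log\frac1{m_0(v_0)}+\sum_{k\ge1}\theta\Big(\rho(v_{k-1},v_k),\ \log_+\frac{m_0(v_0)}{m_k(v_k)}\Big)\le\log\frac1{q(t)}.\tag{9}$$
*Then $Q(u)\le A\sum_km_k(T)$.*

**B.** *If $S$ is finite and $V_{32\rho}\mu\ge q$ on $S$, then $Q(S,u)\le8A\mu(T)$. Consequently*
$$Q(u)\le8A\,{\rm Cap}(q,\psi,32\rho).$$

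**Proof. A.** Let $\bar x_k$ be the left side of (9) with the series stopped at index $k$. Since $\bar x_{k-1}\ge\bar x_0$, formula (5) and induction give $x_k(v_k)\le\bar x_k$. Apply Lemma 2.

**B.** For $k\ge0$, apply Lemma 3 with $\beta=2^{k+3}$, and denote the resulting objects by $I_k,n_k,\pi_k$. Each $I_k$ is positive on $S$ because $V_{32\rho}\mu$ is. Put
$$w_k=2^{-k-1},\qquad W_k=w_0+\dots+w_k,\qquad m_k=8w_kn_k.$$
Then $\sum_km_k(T)\le8\mu(T)$.

Fix $t\in S$, and let $v_k=\pi_kt$ and $r_k=\rho(t,v_k)$. In (5) take $s=v_{k-1}$ and $a=W_k/w_k=2^{k+1}-1$. By convexity,
$$\psi(a\rho(v_{k-1},v_k))\le\tfrac12\psi(2^{k+2}r_{k-1})+\tfrac12\psi(2^{k+2}r_k).$$
Iterating (5) therefore gives
$$W_kx_k(v_k)\le\sum_{j\le k}w_j\Big[\log\frac1{m_j(v_j)}+\psi(2^{j+3}r_j)\Big].\tag{10}$$

The brackets are bounded below. By Lemma 3, the $j$-th bracket is at most $(j-1)\log2-\log I_j(t)$. We have $\sum_jw_j(j-1)=0$. Also $32/\epsilon\ge2^{j+5}$ on the interval $(2^{-j-1},2^{-j}]$, whose length is $w_j$. Hence
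$$-\sum_jw_j\log I_j(t)\le-\log V_{32\rho}\mu(t)\le\log(1/q(t)).$$
So the series in (10) converges, and $\limsup_kx_k(v_k)\le\log(1/q(t))$.

Convergence also gives $2^{-k}\psi(2^{k+3}r_k)\to0$. Since $\psi(z)/z$ is nondecreasing and not identically zero, $r_k\to0$. Lemma 2 now applies. ∎

We next compare Theorem 1 with (1). A *chaining* of the $d_\phi$-ball with center $t_0$ and radius $\delta$ consists of finite subsets $T_0=\{t_0\},T_1,\dots$ of the ball and maps $\pi_n$ from the ball into $T_n$ with $d_\phi(\pi_nt,t)\to0$. Define
$$K_u(\delta)=\sup_{t_0}\ \inf\ \sup_t\ \sum_{n\ge1}d_\phi(\pi_{n-1}t,\pi_nt)\ (\phi^*)^{-1}\Big(\phi^*(u)+\log\frac{|T_n|}{p_n}\Big).$$
The infimum is over chainings and over numbers $p_n>0$ with $\sum_np_n\le1$, and $t$ runs over the ball.

**Corollary 1.** *If $\sup_t\|\xi(t)\|_\phi\le1$, then for all $u>0$ and $0<\delta<1/2$,*
$$Q(u)\le2\,N(T,d_\phi,\delta)\exp\big(-\phi^*(u)+\lambda(u)K_u(\delta)\big).\tag{11}$$

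**Proof.** Use Lemma 1A, with $q=e^{-\phi^*(u)}$. Let $0<r<1$, $h\ge0$ and $v=(\phi^*)^{-1}(\phi^*(u)+h)$. For $z=\lambda(v)/\lambda(u)\ge1$ we have $h+\psi_u(z)=\lambda(v)v$. The choice $a=z/r$ gives $\theta(r,h)\le\lambda(u)rv$. Also $\theta(0,h)=0$.

We may assume that the right side of (11) is finite. Fix $K'>K_u(\delta)$ and put $w=\exp(-\phi^*(u)+\lambda(u)K')$. Take a minimal cover by $\delta$-balls, and in each ball choose a chaining and numbers $p_n$ of value at most $K'$.

Let $m_0$ give mass $w$ to each center. For $n\ge1$, let each ball contribute to $m_n$ the mass $wp_n/|T_n|$ at every point of its set $T_n$. Then (9) holds, and the total mass is at most $2wN(T,d_\phi,\delta)$. Let $K'\downarrow K_u(\delta)$. ∎

The functional $K(\delta)$ of [10] is built from the sums $\sum_nc_nd_\phi(\pi_{n-1}t,\pi_nt)$. The weights, written $1/\gamma_n$ there, obey the geometric condition (16a) of that paper:
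$$\sum_n|T_n||T_{n-1}|e^{-\phi^*(c_nv)}\le e^{-\phi^*(v/2)}.\tag{12}$$
We compare with this version of (1). The printed text also requires $c_1\le1/3$ and $\sum_nc_n=1$. We disregard these requirements, since (12) forces $c_n\ge1/2$.

Take $v=2u$ in (12) and $p_n=|T_n|\exp(\phi^*(u)-\phi^*(2uc_n))$. This gives $K_u(\delta)\le2uK(\delta)$. Thus, for $\delta<1/2$, inequality (11) contains (1) with $2e$ in place of $e+1$. Example A shows that it can be much stronger.

We turn to the two-sided estimate. Suppose that each $\xi(t)$ has a continuous distribution function $F_t$, and put $Z_t=\Phi^{-1}(F_t(\xi(t)))$. Our only assumption on dependence is the following.

**Condition (N).** *There are a semi-distance $d$ and a number $M\ge1$ such that the law of each pair $(Z_s,Z_t)$ is a mixture of standard bivariate normal laws whose correlations $r$ satisfy*
$$d^2(s,t)\le1-|r|\le M^2d^2(s,t).$$

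If every pair $(Z_s,Z_t)$ is normal, then (N) holds with $M=1$ and
$$d(s,t)=\big(1-|{\bf E}Z_sZ_t|\big)^{1/2}=2^{-1/2}\min_\pm\|Z_s\pm Z_t\|_2.\tag{13}$$

**Theorem 2.** *Assume continuous marginals and condition (N). Let the level $u$ be such that*
$$q(t):={\bf P}(\xi(t)>u)=\bar\Phi(b_t),\qquad1\le b_t<\infty,$$
*for all $t$. Let $\mathcal C(\kappa)$ be the capacity (2) of this function $q$, with $\psi(z)=z^2$ and $\rho(t,s)=\kappa\,b_t\,d(t,s)$. Then*
$$\frac15\min\big(1,\ \mathcal C(10^{-5})\big)\ \le\ Q(u)\ \le\ C\,\mathcal C(256M),\tag{14}$$
*where $C$ is an absolute constant.*

The restriction on $u$ costs little. Points with $q(t)=0$ can be deleted, and if some $q(t)$ exceeds $\bar\Phi(1)$, then $Q(u)>0.15$.

**Proof.** Fix a finite set $S$. The events $\{\xi(t)>u\}$ and $\{Z_t>b_t\}$ agree almost surely. For a measure $\mu$ write
$$U_t^\mu(p)=\int e^{-p^2d^2(t,s)}\mu(ds),\qquad V_t^\mu(p)=\exp\int_0^1\log U_t^\mu(p/\epsilon)\,d\epsilon.$$
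Both functions are nonincreasing in $p$, and $V_t^\mu\le U_t^\mu$. Steps 1 and 2 prove the lower bound, and Steps 3 and 4 the upper bound.

STEP 1. *An equilibrium measure.* Let $\kappa=10^{-5}$. For a probability measure $\nu$ on $S$ put $G_t(\nu)=V_t^\nu(\kappa b_t)/q(t)$.

This function is continuous in $\nu$. If $\nu\{s:d(s,t)=0\}>0$, that follows from dominated convergence. Otherwise $U_t^\nu(p)\le e^{-\beta p^2}$ for some $\beta>0$, so $G_t(\nu)=0$, and Fatou's lemma gives continuity at $\nu$.

By Kakutani's fixed point theorem, some $\nu$ is supported on the minimizers of $t\mapsto G_t(\nu)$ over $S$. (Bednorz [1] likewise equalizes a majorizing measure integral by a fixed point argument.) The minimum $v$ is positive, because $V_t^\nu\ge\nu(t)$. The measure $\nu/v$ has potential at least $q$ on $S$, with equality on its support. So $1/v$ is at least the infimum in (2) for this $S$.

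Put $m=\min(1,1/v)$ and $\mu=m\nu$. Then
$$\mu(S)=m\le1,\qquad V_t^\mu(\kappa b_t)\le q(t)\quad\text{whenever }\mu(t)>0.$$

STEP 2. *The second moment.* Condition (N) implies $d\le1$, so $U_t^\mu(p)\ge e^{-p^2}U_t^\mu(0)$. For $t$ in the support of $\mu$, let $g_t$ be the function given by Lemma 5 for $b=b_t$ and $U=U_t^\mu$. Put
$$X=\sum_t\mu(t)g_t(Z_t).$$
Then ${\bf E}X=m$, and $X=0$ unless $Z_t>b_t$ for some $t\in S$.

Every correlation in (N) satisfies $|r|\le e^{-d^2(s,t)}$. Hence (6) gives
$$\big|{\bf Cov}(g_s(Z_s),g_t(Z_t))\big|\le\frac12\sum_{k\ge1}e^{-kd^2(s,t)}\big(\hat g_{s,k}^2+\hat g_{t,k}^2\big).$$
Summing against $\mu(s)\mu(t)$, we obtain
$${\bf Var}\,X\le\sum_t\mu(t)\sum_{k\ge1}\hat g_{t,k}^2\,U_t^\mu(\sqrt k)\le4m.$$
By the Cauchy–Schwarz inequality,
$$Q(S,u)\ge{\bf P}(X\ne0)\ge\frac{m^2}{m^2+4m}\ge\frac m5.$$
Taking the supremum over $S$ proves the lower bound.

STEP 3. *Dividing a measure among the levels.* For the rest of the proof replace $d$ by $Md$, so that $1-|r|\le d^2$. Let $\mu$ be any measure with $V_t^\mu(256b_t)\ge q(t)$ on $S$. We must show that $Q(S,u)\le C\mu(T)$, so we may assume $\mu(T)\le1$. We drop the superscript $\mu$.

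For integers $j\ge1$ put $S_j=\{t\in S:j\le b_t<j+1\}$. Let $E_j$ be the set of $s\in T$ such that
$$U_s(128(j-1))\le e^{-(j-1)^2/2},\qquad U_s(128(j+2))>e^{-(j+2)^2/2}.$$
The function $v\mapsto\log U_s(128\sqrt v)+v/2$ is convex, and it is nonpositive at zero. Once positive, it therefore stays positive. So each $s$ belongs to at most three sets $E_j$, and the measures
$$\mu_j=(j^{-2}+1_{E_j})\,\mu$$
satisfy $\sum_j\mu_j(T)\le5\mu(T)$. We claim that
$$V_t^{\mu_j}(32j)\ge c\,q(t)\qquad(t\in S_j).\tag{15}$$

Let $j_0$ be a sufficiently large absolute constant. For $j<j_0$, the claim holds with $c=j_0^{-2}$. Let $j\ge j_0$ and $t\in S_j$.

Suppose first that $U_t(64j)\ge j^4q(t)$. Splitting the integral at $\epsilon=1/2$ gives
$$V_t(32j)\ge\big(V_t(64j)\,U_t(64j)\big)^{1/2}\ge j^2q(t),$$
and (15) follows from $\mu_j\ge j^{-2}\mu$.

Suppose now that $U_t(64j)<j^4q(t)$. The triangle inequality gives
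$$U_s(p)\ge e^{-2p^2d^2(s,t)}U_t(\sqrt2\,p),$$
and the same with $s$ and $t$ exchanged. Recall that $q(t)\le e^{-j^2/2}$ and $U_t(256j)\ge q(t)\ge\bar\Phi(j+1)$. For any $s$ with $j^2d^2(s,t)\le2\log j$ we thus have
$$U_s(128(j-1))\le j^CU_t(64j)\le j^{C+4}e^{-j^2/2},$$
$$U_s(128(j+2))\ge j^{-C}U_t(256j)\ge j^{-C}\bar\Phi(j+1).$$
Since $j\ge j_0$, these inequalities place $s$ in $E_j$. For every other $s$ we have $j^{-2}\ge e^{-j^2d^2(s,t)}$. Therefore $\mu_j(ds)\ge e^{-j^2d^2(s,t)}\mu(ds)$ on all of $T$, and
$$V_t^{\mu_j}(32j)\ge V_t(33j)\ge q(t).$$
This proves (15).

STEP 4. *Summing over the levels.* By Lemma 1B, the field $Y_t=j|Z_t|-j^2/2+\log j$ is $(z^2,jd,1)$-regular. The inequality $Z_t>b_t$ implies $Y_t\ge\log(1/q_j(t))$, where
$$q_j(t)=j^{-1}\exp\big(-b_t^2/2+(b_t-j)^2/2\big).$$
On $S_j$ we have $q_j\le Cq$. By (15), Theorem 1B applies to a constant multiple of $\mu_j$ and gives $Q(S_j,u)\le C\mu_j(T)$. Summing over $j$ completes the proof. ∎

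For equal marginal tails the result can be written through a single function,
$$\Gamma(v)=\sup_{S\text{ finite}}\ \inf_{\mu(T)=1}\ \max_{t\in S}\ \int_0^1\Big(-\log\int e^{-v^2d^2(t,s)/\epsilon^2}\mu(ds)\Big)d\epsilon.$$

**Corollary 2.** *If in Theorem 2 $q(t)=\bar\Phi(b)$ for all $t$, then*
$$\frac15\min\big(1,\ \bar\Phi(b)e^{c\Gamma(b)}\big)\le Q(u)\le C\,\bar\Phi(b)\,e^{CM^2\Gamma(b)}.$$

**Proof.** Here $\mathcal C(\kappa)=\bar\Phi(b)e^{\Gamma(\kappa b)}$. Jensen's inequality gives $\Gamma(av)\le a^2\Gamma(v)$ for $a\ge1$. Apply (14). ∎

## 4. Bounds for sums of independent random fields.

Let $\xi$ be centered, let $\xi_i$ be independent copies of it, and let $\eta_n$ be a separable version of $n^{-1/2}\sum_{i\le n}\xi_i$. Put
$$Q_n(u)={\bf P}\big(\sup_t\eta_n(t)>u\big),\qquad Q_\infty(u)=\sup_nQ_n(u).$$
The expectations in (4) multiply over independent summands. This allows each point to keep its own Chernoff exponent.

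**Theorem 3.**

**A.** *Choose numbers $\lambda_t>0$. Suppose that $\Lambda_t=\log{\bf E}e^{\lambda_t\xi(t)}$ and $\rho(s,t)=\|\lambda_t\xi(t)-\lambda_s\xi(s)\|_\infty$ are finite. Then, with $q(t)=\exp(n\Lambda_t-\lambda_tu\sqrt n)$,*
$$Q_n(u)\le8\,{\rm Cap}\big(q,\ z^2/2,\ 32\sqrt n\,\rho\big).$$

**B.** *Suppose that ${\bf E}\xi^2(t)=1$ for all $t$, and that ${\bf E}e^\zeta\le e^{{\bf Var}(\zeta)/2}$ for every linear combination $\zeta$ of two values of $\xi$. Define $\Gamma$ using $d^2(s,t)=1-|{\bf E}\xi(s)\xi(t)|$. Then for $u\ge1$,*
$$\frac15\min\big(1,\ \bar\Phi(u)e^{\Gamma(10^{-5}u)}\big)\le Q_\infty(u)\le16\,e^{-u^2/2+\Gamma(32u)}.$$

**Proof. A.** Put $y_t=\lambda_t\xi(t)-\Lambda_t$ and $f(a)=\log{\bf E}e^{ay_t-(a-1)y_s}$. Then $f(0)=f(1)=0$. Moreover $f''\le\rho^2(s,t)$, since $f''$ is the variance, under a tilted law, of a variable confined to an interval of length $2\rho(s,t)$. Hence $f(a)\le a(a-1)\rho^2(s,t)/2$ for $a>1$. The sum of $n$ independent copies of $y$ satisfies (4) with $\psi(z)=z^2/2$ and the semi-distance $\sqrt n\,\rho$. Apply Theorem 1B.

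**B.** The assumption passes to $\eta_n$. Splitting according to signs, as in Lemma 1B, and using Markov's inequality shows that $u|\eta_n(t)|-u^2/2$ is $(z^2,ud,2)$-regular. Theorem 1B gives the upper bound.

For a finite set $S$, the central limit theorem shows that $Q_\infty(u)$ is at least the tail at $u$ of the maximum of the Gaussian vector with the same covariance on $S$. Apply Theorem 2 to this vector and take the supremum over $S$. ∎

## 5. Examples.

In all three examples the values $\xi(t)$ are standard normal and every pair of them is normal. The distance $d$ is given by (13).

**A. Power entropy.** Suppose that the correlations are nonnegative and that $\log N(T,d,r)\asymp r^{-\alpha}$ as $r\to0$, where $0<\alpha<2$. Take $\phi(\lambda)=\lambda^2/2$, so that $d_\phi=\sqrt2\,d$. We compare the logarithms of the prefactors as $u\to\infty$. Constants in this example may depend on the field.

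Since $c_n\ge1/2$ in (12), the condition in (1) forces each $\delta$-ball to lie in a ball of radius $u^{-2}$. So (1) gives at best the order $u^{2\alpha}$.

Nets of radii $2^{-n}\delta$ with $p_n=2^{-n}$ give $K_u(\delta)\le C(u\delta+\delta^{1-\alpha/2})$. With $\delta=u^{-2/(1+\alpha)}$, Corollary 1 gives the order $u^{2\alpha/(1+\alpha)}$. This uses only the $B(\phi)$ norms.

To estimate $\Gamma$, mix the uniform measures on minimal $2^{-i}$-nets with weights $2^{-i}$, $i\ge1$. For this measure and $p\ge1$,
$$-\log U_t^\mu(p)\le\min_i\big(C2^{i\alpha}+p^24^{-i}\big)\le Cp^{2\alpha/(2+\alpha)}.$$
The exponent is less than 1, so $\Gamma(v)\le Cv^{2\alpha/(2+\alpha)}$ for $v\ge1$.

Conversely, let $S$ be a maximal $r$-separated set. For any probability measure $\mu$, some $t\in S$ has $U_t^\mu(v)\le|S|^{-1}+e^{-v^2r^2/4}$. The choice $r=v^{-2/(2+\alpha)}$ gives the matching lower bound for large $v$. By Corollary 2,
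$$\log\big(Q(u)/\bar\Phi(u)\big)\asymp u^{2\alpha/(2+\alpha)}.$$
This order is known for jointly Gaussian fields; compare [12].

**B. A large cluster.** Let $|T|=n\ge2$, and let all correlations between distinct points equal $1-\delta^2$, where $0<\delta\le1$. By symmetry and concavity of the logarithm, the uniform measure is optimal in $\Gamma$. For this measure,
$$-\log U_t^\mu(p)=-\log\big(n^{-1}+(1-n^{-1})e^{-p^2\delta^2}\big)\asymp\min(\log n,\ p^2\delta^2).$$
Hence, with absolute constants,
$$\Gamma(u)\asymp\min\big(\log n,\ u\delta\sqrt{\log n}\big).$$
For $u\ge1$, Corollary 2 applies to every joint law with these pairs.

When $u\delta\le1$, the usual second moment bound, based on indicators, stays of order $\bar\Phi(u)$ however large $n$ is. The oscillating functions of Lemma 5 recover the missing factor $\exp(cu\delta\sqrt{\log n})$, up to truncation at 1.

**C. Fields that are not jointly normal.** Let $T$ be the set of leaves of a finite rooted tree, all at depth $n$, and let $t|k$ be the ancestor of $t$ in generation $k$. Assign distinct integers $i_v$ to the vertices. Take independent uniform variables $A_k,B_k$ on $(0,1)$, and put
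$$\xi(t)=\sum_{k=1}^n\sigma_k\,\Phi^{-1}\big(\{A_k+i_{t|k}B_k\}\big),\qquad\sum_k\sigma_k^2=1,$$
where the braces denote the fractional part.

Within a generation, the variables attached to distinct vertices are pairwise independent. Different generations are independent. So every pair $(\xi(s),\xi(t))$ is normal, although each generation is driven by only two uniform variables and the field is in general not Gaussian. For $u\ge1$, its tail lies between the same two bounds (14) as the tail of the Gaussian branching random walk with the same covariance.
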